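\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}

\title{Polynomial-Size Hidden Convexity\\
for Functions of the Support\\
and Other $0$-Homogeneous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

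\begin{abstract}
A function of the support assigns to a vector of~$\RR^d$ a cost that depends
only on which entries are nonzero. Chancelier and De~Lara have shown that such a
function, when nondecreasing, agrees on the unit sphere of a suitable norm with a
closed convex function. Their variational formula uses $2^d$ latent vectors.
We show that hidden convexity costs little more than evaluation.
Our main theorem applies to any strictly convex norm and to any bounded, lower
semicontinuous, $0$-homogeneous function computed by a circuit of $s$~arithmetic
operations and sign tests. Such a function agrees, on the unit sphere, with the
value of a conic program of size $O(d^2s)$ whose feasible set is compact.
For the Euclidean norm, this is a second-order cone program.
For functions of the support, we also give an explicit program, a closed formula
that reads only $d$~values of the set function, and the exact order~$2^{d/2}$ of
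the worst-case size. By contrast, the convex function produced by the Capra
conjugacy requires size $2^{\Omega(\sqrt d)}$ for a weighted $\ell_0$~pseudonorm,
and has no second-order cone representation for the rank.
\end{abstract}

{\bf Key words}: function of the support, rank, hidden convexity,
Capra conjugacy, extended formulation, second-order cone programming,
algebraic circuit, \L ojasiewicz inequality.

\section{Introduction}

Many measures of sparsity are unchanged when a vector is rescaled. Examples are
the $\ell_0$~pseudonorm, the rank of a matrix, and the \emph{functions of the
support mapping} (FSM), which have the form $F\circ\supp$ for a set function~$F$.
A finite function with this invariance is convex only if it is constant.
However, its restriction to the unit sphere of a norm may extend to a closed
convex function~$\cL$. The function is then equal to $\cL(x/\norm{x})$, and one
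speaks of \emph{hidden convexity}.

Chancelier and De~Lara obtained such factorizations by means of the Capra
conjugacy, first for the $\ell_0$~pseudonorm \cite{CDL-hidden,CDL-factorization}
and then for all nondecreasing FSM \cite{CDL}. The rank is treated
in~\cite{BCDP}, and convex lower bounds for sparse optimization are discussed
in~\cite{CDL-conditional}. For a general~FSM, the variational formula
of~\cite{CDL} has one latent vector for each of the $2^d$ possible supports, and
the authors point out that this prevents a direct implementation. Smaller
formulas are known when $F$ has special structure. For the $\ell_0$~pseudonorm,
$d$~latent vectors suffice \cite{CDL-factorization}. For submodular~$F$, one can
combine the perspective reformulation \cite{FG} with the Lov\'asz extension
\cite{Lovasz}, much as in~\cite{OB}. To our knowledge, no subexponential formula
was available under the sole assumption that $F$ is easy to evaluate.

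We prove that this assumption is enough, and that the conclusion holds for
$0$-homogeneous functions in general: any circuit that evaluates a bounded lower
semicontinuous one can be turned into a closed convex factorization of
polynomially larger size. The difficulty comes from closedness, which is the
property that links a factorization to a conjugacy. A Boolean circuit is easily
simulated by linear inequalities once its input bits are given \cite{Yannakakis}.
But no closed set of constraints can produce the bit that tells whether
$x_i\neq0$. If the value~$1$ is allowed for small nonzero~$x_i$, it is also
allowed for $x_i=0$. The direct approach therefore requires a monotone
computation of~$F$, such as the monotone linear programs of~\cite{OP}, and
monotone circuits can be exponentially larger than general ones \cite{Tardos}.
We replace exact tests by approximate tests, performed at $2d+1$ adaptively
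chosen scales. Each scale yields a lower bound on the function, and one of them
yields its exact value.

Several ingredients come from elsewhere. Relaxing a computation gate by gate goes
back to McCormick \cite{McCormick}, and multiplying a constraint by~$\lambda$
and~$1-\lambda$ to Sherali and Adams \cite{SA}. Tarasov and Vyalyi \cite{TV}
reduced the comparison of numbers given by arithmetic circuits to semidefinite
feasibility. Chains of well-separated thresholds are used by Gabrielov and
Vorobjov \cite{GV} to approximate definable sets by compact ones. Our bound on
the number of scales is an elementary quantitative form of Abhyankar's inequality
for valuations \cite{Abhyankar}. For FSM, our treatment of each cardinality
separately is akin to Berkowitz's treatment of slice functions \cite{Berkowitz}.

The plan is the following.
In Sect.~\ref{sec:main}, we define formulations and circuits, and we state the
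main theorem.
In Sect.~\ref{sec:proof}, we simulate circuits without tests by convex
constraints, we eliminate tests, and we deduce the theorem.
In Sect.~\ref{sec:FSM}, we return to FSM, for which we give explicit formulas
and bounds on the size.
Sect.~\ref{sec:conclusion} discusses the scope of the results.
Appendix~\ref{sec:bits} bounds the bit length of the coefficients.

\section{Polynomial-size formulations of $0$-homogeneous functions}
\label{sec:main}

In~\S\ref{ss:factorizations}, we recall convex factorizations.
In~\S\ref{ss:lifts}, we define the size of a formulation and of a computation.
In~\S\ref{ss:statement}, we state our main result and some consequences.

We write $V=\{1,\dots,d\}$ and $a_+=\max(a,0)$. We denote by $\one_K$ the
indicator vector of $K\subset V$, and by $|\cdot|_2$ the Euclidean norm.
We abbreviate ``lower semicontinuous'' as lsc.

\subsection{Source norms and convex factorizations}
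\label{ss:factorizations}

We fix a \emph{source norm} $\norm{\cdot}$ on~$\RR^d$, with unit ball~$\Ball$,
unit sphere~$\Sph$ and dual norm~$\norm{\cdot}_\star$. It is
\emph{strictly convex} if $\Sph$ contains no nontrivial segment.
A function $f:\RR^d\to\RR$ is \emph{$0$-homogeneous} if $f(\rho x)=f(x)$ for all
$\rho>0$. Such a function is \emph{Capra-convex} if and only if it agrees on
$\Sph\cup\{0\}$ with a convex lsc function \cite[Appendix~A]{CDL}, which we call a
\emph{convex factorization} of~$f$.

Factorizations are not unique. The Capra conjugacy produces the largest one,
which we denote by~$\cL_0^f$. When $f$ is bounded and lsc, its epigraph is
\begin{equation}
 \co\bigl\{(x,t) : x\in\Sph\cup\{0\},\ t\ge f(x)\bigr\}.
 \label{eq:largest}
\end{equation}
This convex hull is closed, being the sum of a compact set and a ray.
For an FSM, $\cL_0^f$ is the function expressed with $2^d$ latent vectors in
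\cite[Sect.~4]{CDL}.

\subsection{Formulations and circuits}
\label{ss:lifts}

\begin{definition}
A \emph{lift} is a nonempty compact set $Q$ of points
$(x,t,u)\in\RR^d\times\RR\times\RR^n$, described by affine equations and by
finitely many constraints of the three forms
\begin{equation}
 \alpha\ge0,\qquad
 \bigl(\alpha^2\le\beta\gamma,\ \beta\ge0,\ \gamma\ge0\bigr),\qquad
 \norm{(\alpha_1,\dots,\alpha_d)}\le\beta,
 \label{eq:cones}
\end{equation}
where the Greek letters are affine functions of $(x,t,u)$. These constraints
count for $1$, $3$ and $d+1$ respectively, and the total is the \emph{size}
of~$Q$. The \emph{value function} of~$Q$ is
\[
 \cL_Q(x)=\min\{t : (x,t,u)\in Q \text{ for some } u\}.
\]
We say that $Q$ is a \emph{formulation} of~$f$ if $\cL_Q=f$ on~$\Sph$.
\end{definition}

The second constraint in~\eqref{eq:cones} describes a second-order cone.
Whenever we impose $\alpha^2\le\beta\gamma$, the two sign conditions are
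understood. Since $Q$ is convex and compact, $\cL_Q$ is proper, convex and lsc.
For $\lambda\ge0$, the set $\lambda Q$ is described by multiplying all constant
terms by~$\lambda$; for $\lambda=0$, this uses compactness. A formulation of a
$0$-homogeneous function thus gives, for $x\ne0$, the primal and dual formulas
\begin{equation}
 f(x)=\frac1{\norm{x}}\min\bigl\{t : (x,t,u)\in\norm{x}\,Q\bigr\}
 =\sup_{y\in\RR^d}\Bigl(\frac{\scal xy}{\norm{x}}-\cL_Q^\star(y)\Bigr),
 \label{eq:variational}
\end{equation}
where $\cL_Q^\star$ is the Fenchel conjugate.

The value at the origin is easily corrected. If $f$ is also lsc, then
$f(0)=\min f$. Add the constraints $\norm{x}\le1$ and $t\ge f(0)$ to~$Q$, and
take the convex hull with the point $(0,f(0),0)$. This increases the size
by~$O(d)$, and the new value function is a convex factorization of~$f$.

\begin{definition}
A \emph{circuit of size~$s$} is a sequence of $s$ gates, the first~$d$ of which
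are $x_1,\dots,x_d$. Every other gate is a real constant, or is obtained from
earlier gates $a,b$ as $a+b$, $a-b$, $ab$, $a/b$, or as the \emph{test} $H(a)$.
Here $H(a)=1$ if $a>0$, and $H(a)=0$ otherwise. The circuit \emph{computes}~$f$
if, for all $x\ne0$, no division by zero occurs and the last gate equals~$f(x)$.
\end{definition}

Branching is expressed by $H(a)b+(1-H(a))b'$. Polynomial-time algorithms over the
reals give circuits of polynomial size \cite{BCSS}.

\subsection{Hidden convexity at the cost of evaluation}
\label{ss:statement}

\begin{theorem}
\label{th:main}
Suppose that the source norm is strictly convex. Let $f:\RR^d\to[0,1]$ be
$0$-homogeneous, lsc, and computed by a circuit of size~$s$.
Then $f$ has a formulation of size $O(d^2s)$, with an absolute implied constant.

For the Euclidean source norm, only the first two kinds of constraints
in~\eqref{eq:cones} are needed. If, moreover, the constants of the circuit are
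rational, then a formulation with rational coefficients can be constructed from
the circuit in polynomial time.
\end{theorem}

The proof is given in~\S\ref{ss:proof}. The range $[0,1]$ is only a normalization
of a bounded function. Lower semicontinuity on~$\Sph$ is clearly necessary.
Strict convexity is necessary too. If $\Sph$ contains a segment, take $f=0$ on
the two closed rays through its endpoints and $f=1$ elsewhere; then no convex
function agrees with~$f$ on~$\Sph$.

\begin{corollary}
\label{co:examples}
For the Euclidean source norm, the following functions have second-order cone
formulations of polynomial size:
\begin{itemize}
\item $x\mapsto F(\supp(Mx))$, where $M$ is a matrix with polynomially many rows
and $F$ is a nondecreasing set function computable in polynomial time;
\item the rank of a matrix and, more generally, any nondecreasing function,
computable in polynomial time, of the ranks of polynomially many matrices of
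polynomial order that depend linearly on~$x$.
\end{itemize}
Moreover, a $0$-homogeneous function with finitely many values has a second-order
cone formulation if and only if its restriction to~$\Sph$ is lsc and
semialgebraic.
\end{corollary}

\begin{proof}
Supports and ranks can only increase under small perturbations, so the listed
functions are lsc. The support of $y$ is given by the tests $H(y_i^2)$.
The rank of~$X$ is the number of nonzero coefficients of positive degree in
$\det(I+\lambda X^\top X)$, and Newton's identities give these coefficients from
traces of powers. Hence Theorem~\ref{th:main} applies.

A semialgebraic function with finitely many values is computed by some circuit,
and we may redefine $f(0)$ as the minimum of~$f$. Conversely, $\cL_Q$ is lsc, and
it is semialgebraic by the Tarski--Seidenberg theorem.
\end{proof}

A formulation also provides continuous approximations. For $\mu>0$ and
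$x\in\Sph$, put
\[
 f_\mu(x)=\min\bigl\{t+\mu\norm{x'-x} : (x',t,u)\in Q\bigr\}.
\]
This function is $\mu$-Lipschitz, lies below~$f$, and is the value of a conic
program of essentially the same size. By compactness of~$Q$, it increases to~$f$
as $\mu\to\infty$, and its minimum on any nonempty closed subset of~$\Sph$
converges to that of~$f$.

\section{Convex simulation of circuits and elimination of tests}
\label{sec:proof}

In~\S\ref{ss:simulation}, we show that convex constraints can carry out a
computation without tests when the input lies on the sphere.
In~\S\ref{ss:small}, we establish two facts about small values of the tested
polynomials. We use them in~\S\ref{ss:elimination} to eliminate tests, and we
prove Theorem~\ref{th:main} in~\S\ref{ss:proof}.

Multiplying the source norm by a constant only rescales~$x$. We therefore assume,
in this section, that $\Ball\subset[-1,1]^d$.

\subsection{Convex simulation of test-free circuits}
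\label{ss:simulation}

\begin{definition}
A \emph{test-free circuit} is built from the inputs and from real constants by
the operations $a+b$, $a-b$, $ab$, $|a|$, $\sqrt a$ and $a/b$.
We require that, for all $x\in\Sph$, every square root has $a\ge0$ and every
quotient has $0\le a\le b$. We use the convention $0/0=0$.
A gate is \emph{regular at~$x$} if neither it nor any gate on which it depends is
a quotient whose denominator vanishes at~$x$.
\end{definition}

The gates of such a circuit are bounded on~$\Sph$. Each of the operations $\max$,
$\min$ and $(\cdot)_+$ takes $O(1)$ gates, through the absolute value.

\begin{lemma}
\label{le:product}
Let $\lambda,b,m,n\in\RR$ and let $B=b^2$. The cone constraints
\begin{equation}
 m^2\le\lambda n,\qquad (b-m)^2\le(1-\lambda)(B-n)
 \label{eq:product}
\end{equation}
hold if and only if $\lambda\in[0,1]$, $m=\lambda b$ and $n=\lambda b^2$.
\end{lemma}

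\begin{proof}
Sufficiency follows by substitution. Conversely, the sign conditions give
$\lambda\in[0,1]$ and $n\in[0,b^2]$. If $0<\lambda<1$, then
\[
 b^2=n+(b^2-n)\ge\frac{m^2}{\lambda}+\frac{(b-m)^2}{1-\lambda}
 =b^2+\frac{(m-\lambda b)^2}{\lambda(1-\lambda)}.
\]
Hence $m=\lambda b$, and both constraints are equalities, so $n=\lambda b^2$.
If $\lambda=0$, then $m=0$ and $b^2\le b^2-n$, so $n=0$.
The case $\lambda=1$ is symmetric.
\end{proof}

\begin{proposition}
\label{pr:simulation}
Suppose that the source norm is strictly convex, and consider a test-free circuit
of size~$N$. There is a system of affine equations and
constraints~\eqref{eq:cones}, of size $O(N+d^2)$ and with compact solution set,
that has a variable for each gate and satisfies the following for all
$x\in\Sph$.
\begin{itemize}
\item[$(i)$] Some solution with input~$x$ gives every gate its true value.
\item[$(ii)$] Every solution with input~$x$ gives its true value to every gate
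that is regular at~$x$.
\end{itemize}
For the Euclidean norm, no source norm constraint is needed.
\end{proposition}

\begin{proof}
To each gate we attach two variables $(a,A)$. We call them \emph{exact} if $a$ is
the true value of the gate and $A=a^2$. Choose $\mu>0$ so that the true values
and their squares lie in $[-\mu,\mu]$ for all $x\in\Sph$, and confine the two
variables to this interval.

\smallskip
\noindent$\bullet$ \emph{Inputs.}
For the Euclidean norm, we impose $x_i^2\le X_i$ and $\sum_iX_i=1$.
On~$\Sph$, this is equivalent to $X_i=x_i^2$ for all~$i$.
For a general norm, we put $\lambda_i=(1+x_i)/2$, introduce a vector
$z^i\in\RR^d$, and impose
\[
 \norm{z^i}\le\lambda_i,\qquad \norm{x-z^i}\le1-\lambda_i,\qquad
 X_i=2z^i_i-x_i.
\]
Every $x\in\Sph$ is an extreme point of~$\Ball$. The unique solution is therefore
$z^i=\lambda_ix$, and it gives $X_i=x_i^2$.

\smallskip
\noindent$\bullet$ \emph{Products.}
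Let $a$ be any variable confined to $[-\mu,\mu]$, and let $(b,B)$ be the pair of
a gate. We introduce new variables $m,n$, impose~\eqref{eq:product} with
$\lambda=(a+\mu)/(2\mu)$, and define the linear expressions
\[
 [ab]=2\mu m-\mu b,\qquad [ab^2]=2\mu n-\mu B.
\]
If $(b,B)$ is exact, Lemma~\ref{le:product} shows that these constraints have a
unique solution, for which $[ab]=ab$ and $[ab^2]=ab^2$.

\smallskip
\noindent$\bullet$ \emph{Gates.}
For a constant, we fix both variables. For a gate $(c,C)$ with arguments $(a,A)$
and $(b,B)$, we impose the following, where $e$ is a new variable:
\[
\begin{array}{lcl}
 a\pm b &:& c=a\pm b,\quad C=A+B\pm2[ab];\\[2pt]
 ab &:& c=[ab],\quad C=[Ab^2];\\[2pt]
 |a| &:& c\ge a,\quad c\ge-a,\quad c^2\le A,\quad C=A;\\[2pt]
 \sqrt a &:& c^2\le a,\quad a^2\le ce,\quad e^2\le aA,\quad C=a;\\[2pt]
 a/b &:& [cb]=a,\quad [Cb^2]=A.
\end{array}
\]
Exact pairs satisfy all these constraints. For the square root, take
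$e=a^{3/2}$; for a quotient with $b=0$, recall that $a=0$. This proves~$(i)$.

Now suppose that the arguments are exact. The first three lines force $(c,C)$ to
be exact, and so does the last line when $b\ne0$. In the fourth line, $a=0$
forces $c=0$. If $a>0$, then $e\le a^{3/2}$, hence $c\ge\sqrt a$, hence
$c=\sqrt a$. Thus $(ii)$ follows by induction along the circuit.

All variables are bounded by the constraints. The inputs contribute $O(d^2)$ to
the size, and each other gate contributes~$O(1)$.
\end{proof}

\subsection{Small values of the tested polynomials}
\label{ss:small}

Let $f$ be as in Theorem~\ref{th:main}. We choose $r>0$ such that the compact set
\[
 \Omega=\{x\in[-1,1]^d : |x|_2\ge r\}
\]
contains~$\Sph$.

\paragraph{Normal form.}
We represent each gate on~$\Omega$ as a fraction $a/b$ with $|a|\le1$ and
$0<b\le1$. This is clear for inputs and constants. For the other gates, we use
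\[
 \frac ab\pm\frac{a'}{b'}=\frac{(ab'\pm a'b)/2}{bb'/2},\qquad
 \frac ab\cdot\frac{a'}{b'}=\frac{aa'}{bb'},\qquad
 \frac{a/b}{a'/b'}=\frac{aa'b'}{b\,a'^2},\qquad
 H\Bigl(\frac ab\Bigr)=\frac{H(a)}1.
\]
After multiplying $s$ by a constant, we may thus assume that the circuit uses only
constants in $[-1,1]$, half-sums, half-differences, products and tests, and that
it has two output gates $v,w$ with
\[
 w>0\quad\text{and}\quad f=v/w\quad\text{on }\Omega.
\]
On~$\Omega$, all its gates stay in $[-1,1]$, even if the outputs of the tests are
replaced by arbitrary numbers in $[0,1]$.

We number the tests $1,\dots,m$ in their order of appearance, and we may assume
$m\ge1$. Given $\sigma\in\{-1,0,1\}^m$, replace the output of the $i$th test by
the constant $H(\sigma_i)$. The arguments of the tests and the two outputs become
polynomials in~$x$, denoted by
\[
 p_1^\sigma,\dots,p_m^\sigma,\quad v^\sigma,\quad w^\sigma.
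\]
Their degrees are at most $D/2$, where $D=2^s$. By induction on the tests,
\begin{equation}
 x\in\Omega\ \text{ and }\ \sign p_i^\sigma(x)=\sigma_i\ \text{ for all } i
 \quad\Longrightarrow\quad
 w^\sigma(x)>0,\ \ f(x)=\frac{v^\sigma(x)}{w^\sigma(x)}.
 \label{eq:cell}
\end{equation}
Every $x\in\Omega$ satisfies the premise for exactly one~$\sigma$.
Let $\cP$ be the finite family of all the~$p_i^\sigma$.
For $\eta\in(0,1)$, we put
\begin{equation}
 \kappa=(8D)^{2(d+8)},\qquad \theta(\delta)=\eta\,\delta^\kappa.
 \label{eq:theta}
\end{equation}
Then $\kappa$ is a power of two, and $\log_2\kappa=O(ds)$.

\paragraph{Rounding small values to zero.}
We use the effective \L ojasiewicz inequality of Basu and Mohammad-Nezhad
\cite{BM}, which is the following statement.

\begin{quote}\itshape
Let $E\subset\RR^n$ be compact and let $g,q:E\to\RR$ be continuous. Suppose that
$E$ and the graphs of $g$ and~$q$ are described by quantifier-free formulas in
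real polynomials of degree at most~$D$, where $D\ge2$. If $g$ vanishes wherever
$q$ does, then $|g|^N\le C|q|$ on~$E$, for some $C>0$ and some
$N\le(8D)^{2(n+7)}$.
\end{quote}

The bound on the exponent does not depend on the number of polynomials.
We apply it to
\begin{align*}
 E&=\{(x,t) : x\in\Omega,\ f(x)\le t\le1\},\\
 g_\sigma(x,t)&=\Bigl(\min\bigl\{v^\sigma(x)-t\,w^\sigma(x),\
   \min_{i:\,\sigma_i\ne0}\sigma_ip_i^\sigma(x)\bigr\}\Bigr)_+,\\
 q_\sigma(x)&=\max_{i:\,\sigma_i=0}|p_i^\sigma(x)|,
\end{align*}
where an empty minimum is $+\infty$ and an empty maximum is~$0$.

\begin{lemma}
\label{le:rounding}
For all sufficiently small~$\eta$, we have
$\theta(g_\sigma(x,t))\le q_\sigma(x)$ for all $\sigma$ and all $(x,t)\in E$.
\end{lemma}

\begin{proof}
The set $E\subset\RR^{d+1}$ is compact because $f$ is lsc.
By~\eqref{eq:cell}, it is described by polynomials of degree at most~$D$, and so
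are the graphs of $g_\sigma$ and~$q_\sigma$.
Suppose that $q_\sigma(x)=0$ and $g_\sigma(x,t)>0$, with $x\in\Omega$. Then the
premise of~\eqref{eq:cell} holds and $v^\sigma(x)>t\,w^\sigma(x)$. Hence
$f(x)>t$, so $(x,t)\notin E$.
The \L ojasiewicz inequality therefore applies. Since $g_\sigma$ is bounded, its
exponent can be raised to~$\kappa$. There are finitely many~$\sigma$, so a common
constant exists.
\end{proof}

\paragraph{There are at most $d$ scales.}
The family $\cP$ may be exponentially large. Nevertheless, its nonzero values at
a given point occupy few orders of magnitude.

\begin{lemma}
\label{le:scales}
For all sufficiently small~$\eta$, there are no $x\in\RR^d$ and
$P_0,\dots,P_d\in\cP$ such that
\begin{equation}
 0<|P_0(x)|\le\eta,\qquad
 0<|P_{i+1}(x)|\le\theta\bigl(|P_i(x)|\bigr)\quad(0\le i<d).
 \label{eq:chain}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one tuple $(P_0,\dots,P_d)$. Consider the $\kappa^{d+1}$
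products $P_0^{\alpha_0}\cdots P_d^{\alpha_d}$ with $0\le\alpha_i<\kappa$.
Their degrees are less than $(d+1)D\kappa$, so they lie in a space of dimension
at most $((d+1)D\kappa)^d$. Since $d+1\le D$, this dimension is less than
$\kappa^{d+1}$. Hence there is a nontrivial polynomial identity
\begin{equation}
 \sum_\alpha c_\alpha\,P_0^{\alpha_0}\cdots P_d^{\alpha_d}=0.
 \label{eq:annihilator}
\end{equation}
Order the exponents lexicographically, comparing the last coordinate first, and
let $\alpha$ be the smallest one with $c_\alpha\ne0$.

Suppose that~\eqref{eq:chain} holds, and put $y_i=|P_i(x)|\in(0,1)$ and
$R_i=y_i\prod_{j<i}y_j^{-(\kappa-1)}$. We have $R_0\le\eta$ and
$R_{i+1}/R_i=y_{i+1}/y_i^\kappa\le\eta$, so all the $R_i$ are at most~$\eta$.
Let $\beta\ne\alpha$ have $c_\beta\ne0$, and let $i$ be the last index where
$\beta$ and~$\alpha$ differ. Then $\beta_i\ge\alpha_i+1$, and therefore
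$y^\beta/y^\alpha\le R_i\le\eta$. Evaluating~\eqref{eq:annihilator} at~$x$ gives
$|c_\alpha|\le\eta\sum_{\beta\ne\alpha}|c_\beta|$, which is false for
small~$\eta$.
\end{proof}

\subsection{Elimination of tests}
\label{ss:elimination}

\begin{proposition}
\label{pr:elimination}
Let $f$ be as in Theorem~\ref{th:main}. There is a test-free circuit of size
$O(d^2s)$, with distinguished gates $o_0,\dots,o_{2d}$, such that for all
$x\in\Sph$:
\begin{itemize}
\item[$(i)$] $o_j(x)\le f(x)$ for every~$j$;
\item[$(ii)$] for some~$j$, the gate $o_j$ is regular at~$x$ and $o_j(x)=f(x)$.
\end{itemize}
\end{proposition}

\begin{proof}
We fix $\eta\in(0,1)$ for which Lemmas~\ref{le:rounding} and~\ref{le:scales} hold.

\smallskip
\noindent$\bullet$ \emph{Construction.}
The circuit works in rounds $j=0,\dots,2d$, starting from $\delta_0=\eta/3$.
In round~$j$, it computes $\varepsilon_j=\theta(\delta_j)/3$. It then runs a copy
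of the normal form in which each test $H(p)$ is replaced by
\begin{equation}
 H_j(p)=\frac{\min\{(p-\varepsilon_j)_+,\ \varepsilon_j\}}{\varepsilon_j}\in[0,1].
 \label{eq:soft}
\end{equation}
When $\varepsilon_j>0$, this equals $0$ for $p\le\varepsilon_j$ and $1$ for
$p\ge2\varepsilon_j$. Let $p_{j,1},\dots,p_{j,m}$ be the arguments of these
modified tests, and let $v_j,w_j$ be the outputs of the copy. The round ends by
computing
\begin{subequations}
\begin{align}
 \delta_{j+1}&=\max_{1\le i\le m}\,
  \min\bigl\{|p_{j,i}|,\ \varepsilon_j,\ (3\delta_j-|p_{j,i}|)_+\bigr\},
  \label{eq:next}\\
 \rho_j&=1-\frac{\varepsilon_j-\delta_{j+1}}{\varepsilon_j},\\
 o_j&=\frac{\min\bigl\{(v_j-\rho_j^{1/\kappa})_+,\ (w_j)_+\bigr\}}{(w_j)_+}.
  \label{eq:output}
\end{align}
\end{subequations}
We have $0\le\delta_{j+1}\le\varepsilon_j\le\delta_j/3\le\eta$.
In every quotient, the numerator lies between $0$ and the denominator, and
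$\rho_j\in[0,1]$. By our convention, $\rho_j=1$ when $\varepsilon_j=0$.
The powers $\delta_j^\kappa$ and $\rho_j^{1/\kappa}$ take $\log_2\kappa$
squarings and square roots. Each round therefore has $O(ds)$ gates.

In the rest of the proof, we fix $x\in\Sph$.

\smallskip
\noindent$\bullet$ \emph{Every round gives a lower bound.}
If $\rho_j=1$, then $o_j=0$ because $v_j\le1$. Suppose that $\rho_j<1$, that is,
$\delta_{j+1}<\varepsilon_j$. By~\eqref{eq:next}, each $i$ satisfies
\[
 |p_{j,i}|<\varepsilon_j\qquad\text{or}\qquad
 |p_{j,i}|>3\delta_j-\varepsilon_j>\delta_j>2\varepsilon_j.
\]
Put $\sigma_i=0$ in the first case and $\sigma_i=\sign p_{j,i}$ in the second.
Then $H_j(p_{j,i})=H(\sigma_i)$ for all~$i$. It follows that
$p_{j,i}=p_i^\sigma(x)$, $v_j=v^\sigma(x)$ and $w_j=w^\sigma(x)$.
In the first case, the minimum in~\eqref{eq:next} is $|p_{j,i}|$, so
$q_\sigma(x)\le\delta_{j+1}$. With $g=g_\sigma(x,f(x))$,
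Lemma~\ref{le:rounding} gives
\[
 \theta(g)\le\delta_{j+1}<\theta(\delta_j).
\]
Thus $g<\delta_j$. Since $\sigma_ip_i^\sigma(x)>\delta_j$ whenever
$\sigma_i\ne0$, we get
\[
 \bigl(v_j-f(x)w_j\bigr)_+=g
 \le\Bigl(\frac{\delta_{j+1}}{\eta}\Bigr)^{1/\kappa}
 \le\Bigl(\frac{\delta_{j+1}}{\varepsilon_j}\Bigr)^{1/\kappa}
 =\rho_j^{1/\kappa}.
\]
If $w_j>0$, this inequality and $f(x)\ge0$ give $o_j\le f(x)$.
If $w_j\le0$, then $o_j=0$. This proves~$(i)$.

\smallskip
\noindent$\bullet$ \emph{Some round has $\delta_{j+1}=0$.}
Suppose, to the contrary, that $\delta_0,\dots,\delta_{2d+1}$ are all positive.
We claim that, for each $j\le2d$, there is $P_j\in\cP$ with
\begin{equation}
 \delta_{j+1}\le|P_j(x)|<3\delta_j.
 \label{eq:witness}
\end{equation}
If all the modified tests of round~$j$ return $0$ or~$1$, then all the $p_{j,i}$
are values at~$x$ of polynomials in~$\cP$. An index attaining the maximum
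in~\eqref{eq:next} then gives~\eqref{eq:witness}.
Otherwise, consider the first test that returns a fractional value.
Its argument depends only on earlier tests, so it is the value at~$x$ of a
polynomial in~$\cP$. This value lies in $(\varepsilon_j,2\varepsilon_j)$, and
\eqref{eq:witness} holds again.

From~\eqref{eq:witness}, we obtain $0<|P_0(x)|<\eta$ and
\[
 0<|P_{j+2}(x)|<3\delta_{j+2}\le\theta(\delta_{j+1})
 \le\theta\bigl(|P_j(x)|\bigr).
\]
The polynomials $P_0,P_2,\dots,P_{2d}$ contradict Lemma~\ref{le:scales}.

\smallskip
\noindent$\bullet$ \emph{The first such round is exact.}
Let $j\le2d$ be the first index with $\delta_{j+1}=0$. Then
$\varepsilon_0,\dots,\varepsilon_j$ are positive. By~\eqref{eq:next}, each
$p_{j,i}$ is either zero or at least $3\delta_j$ in absolute value.
Hence $H_j(p_{j,i})=H(p_{j,i})$ for all~$i$, and round~$j$ reproduces the true
computation. Therefore $w_j>0$ and $v_j/w_j=f(x)\in[0,1]$.
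Since $\rho_j=0$, Equation~\eqref{eq:output} gives $o_j=f(x)$.
The only denominators on which $o_j$ depends are
$\varepsilon_0,\dots,\varepsilon_j$ and $(w_j)_+$, so $o_j$ is regular at~$x$.
This proves~$(ii)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{ss:proof}

\begin{proof}
We apply Proposition~\ref{pr:simulation} to the circuit of
Proposition~\ref{pr:elimination}. We add a variable~$t$ and the constraints
$o_j\le t\le1$ for $0\le j\le2d$, where $o_j$ now denotes the variable attached
to the gate. This defines a lift~$Q$ of size $O(d^2s)$.

Let $x\in\Sph$. By item~$(i)$ of both propositions, the true values of the gates,
together with $t=f(x)$, give a point of~$Q$. Hence $\cL_Q(x)\le f(x)$.
By item~$(ii)$ of both propositions, some variable~$o_j$ equals $f(x)$ at every
point of~$Q$ with input~$x$. Hence $\cL_Q(x)\ge f(x)$.

For the Euclidean norm, Proposition~\ref{pr:simulation} uses no source norm
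constraint. The polynomial-time construction is given in
Appendix~\ref{sec:bits}.
\end{proof}

\section{Variational formulations for nondecreasing FSM}
\label{sec:FSM}

In this section, $F:2^V\to\RR$ is nondecreasing and $F(\emptyset)=0$.
For the function $F\circ\supp$, the relevant scales are the magnitudes of the
entries of~$x$, which allows explicit constructions.
In~\S\ref{ss:explicit}, we give a formulation under the assumptions
of~\cite{CDL}, without strict convexity.
In~\S\ref{ss:closed}, we give a closed formula for the Euclidean norm.
In~\S\ref{ss:bounds}, we determine the worst-case size, and we show that the
largest factorization does not admit small lifts.

\subsection{An explicit formulation}
\label{ss:explicit}

A norm is \emph{orthant-strictly monotonic} if $\norm{x}<\norm{x'}$ whenever
$x\ne x'$ and, for all~$i$, $|x_i|\le|x_i'|$ and $x_ix_i'\ge0$.
We only use the consequence that replacing a nonzero entry by zero strictly
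decreases the norm.

\begin{lemma}
\label{le:indicator}
Suppose that the source norm and its dual are orthant-strictly monotonic.
Let $x\in\Sph$ with $x_i\ne0$. If $q\in\RR^d$ and $z\in\RR$ satisfy
\begin{equation}
 \norm{q}\le1-z,\qquad\norm{x-q}\le z,\qquad q_i=0,
 \label{eq:indicator}
\end{equation}
then $z=1$.
\end{lemma}

\begin{proof}
Take $y$ with $\norm{y}_\star=\scal xy=1$. Let $x'$ and $y'$ be obtained from $x$
and~$y$ by setting the $i$th entry to zero. If $y_i=0$, then
$1=\scal{x'}y\le\norm{x'}<1$, which is impossible. Hence $y_i\neq 0$ and
$\norm{y'}_\star<1$. Now
\[
 1=\scal q{y'}+\scal{x-q}y\le(1-z)\norm{y'}_\star+z,
\]
and $z\le1$, so $z=1$.
\end{proof}

We say that a lift~$P$ \emph{interpolates}~$F$ if $\cL_P(\one_K)=F(K)$ for all
$K\subset V$. We require nothing at fractional points. In particular, $\cL_P$
need not be monotone.

\begin{theorem}
\label{th:FSM}
Suppose that the source norm and its dual are orthant-strictly monotonic, and let
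$P$ be a lift of size~$N$ that interpolates~$F$. Then the following system, in
which $i$ and~$k$ range over~$V$, is a formulation of $F\circ\supp$ of size
$O(d^3+dN)$:
\begin{subequations}
\label{eq:system}
\begin{gather}
 a_i\ge0,\quad b_i\ge0,\quad
 \norm{x+a_i\one_{\{i\}}}\le1,\quad\norm{x-b_i\one_{\{i\}}}\le1,
 \label{eq:sysa}\\
 0\le v_i^k\le\min(h_k,\ a_i+b_i),\qquad \sum_{j\in V}v_j^k\ge(k+1)h_k,
 \label{eq:sysb}\\
 \norm{q^{k,i}}\le1-z_i^k,\qquad\norm{x-q^{k,i}}\le z_i^k,\qquad
 |q_i^{k,i}|\le h_k,
 \label{eq:sysc}\\
 \sum_{j\in V}z_j^k\le k,\qquad(z^k,t_k,u^k)\in P,\qquad t_k\le t\le F(V).
 \label{eq:sysd}
\end{gather}
\end{subequations}
The latent variables are $a,b,v^k,z^k,q^{k,i}\in\RR^d$, the scalars $h_k,t_k$,
and the copies $u^k$ of the latent variables of~$P$.
\end{theorem}

\begin{proof}
The constraints bound all the variables, and the size is as stated.
Let $x\in\Sph$ and $K=\supp x$.

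\smallskip
\noindent$\bullet$ We exhibit a solution with $t=F(K)$.
Take $a_i=(-x_i)_+$ and $b_i=(x_i)_+$, which satisfy~\eqref{eq:sysa}.
Let $h_k$ be the $(k+1)$th largest of the numbers $|x_i|$, with $h_d=0$, and let
$v_i^k=\min(h_k,|x_i|)$. Then \eqref{eq:sysb} holds.
The set $K_k=\{i : |x_i|>h_k\}$ is contained in~$K$ and has at most $k$ elements.
Take $z^k=\one_{K_k}$, with $q^{k,i}=0$ for $i\in K_k$ and $q^{k,i}=x$ otherwise.
Then \eqref{eq:sysc} holds. Finally, \eqref{eq:sysd} holds with
$t_k=F(K_k)\le F(K)$ and a suitable~$u^k$.

\smallskip
\noindent$\bullet$ We consider any solution, and we take $k=|K|$.
For $i\notin K$, strict monotonicity and~\eqref{eq:sysa} give $a_i=b_i=0$, hence
$v_i^k=0$. Then \eqref{eq:sysb} gives $(k+1)h_k\le kh_k$, so $h_k=0$.
By Lemma~\ref{le:indicator}, $z_i^k=1$ for all $i\in K$.
The entries of $z^k$ are nonnegative and their sum is at most~$k$, so
$z^k=\one_K$. Therefore $t\ge t_k\ge F(K)$.
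\end{proof}

\begin{corollary}
Suppose that the source norm and its dual are orthant-strictly monotonic.
\begin{itemize}
\item[$(i)$] Suppose that $F(K)$ is a fixed linear combination of the gates of a
Boolean circuit of size~$s$ with input~$\one_K$, as when the circuit outputs
$F(K)$ in binary. Then $F\circ\supp$ has a formulation with $O(d^2)$ source norm
constraints and $O(d^2+ds)$ linear constraints.
\item[$(ii)$] Suppose that the source norm is invariant under permutations of the
coordinates. Let $N_{\rm sph}$ be the least size of a formulation of
$F\circ\supp$, and $N_{\rm cube}$ the least size of a lift that
interpolates~$F$. Then
\[
 N_{\rm sph}=O(d^3+dN_{\rm cube}),\qquad N_{\rm cube}=O(d^2+dN_{\rm sph}).
\]
\end{itemize}
\end{corollary}

\begin{proof}
$(i)$ As in~\cite{Yannakakis}, confine all the gates to $[0,1]$, write a negation
as $c=1-a$, and write a conjunction as $a+b-1\le c\le\min(a,b)$.
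On Boolean inputs, these constraints determine every gate. They thus give a
polytope~$P$ that interpolates~$F$, and Theorem~\ref{th:FSM} applies.

$(ii)$ The first bound is Theorem~\ref{th:FSM}. For the second, let $Q$ be a
formulation, and let $\nu_k$ be the common norm of the vectors $\one_K$ with
$|K|=k$. Put $Q_0=\{0\}$ and, for $k\in V$,
\[
 Q_k=\Bigl\{(z,t,u) : z\in[0,1]^d,\ \sum_iz_i=k,\ (z/\nu_k,t,u)\in Q\Bigr\}.
\]
The convex hull of these sets consists of the points of $\sum_k\lambda_kQ_k$,
with $\lambda$ in the simplex. This describes a lift of size
$O(d^2+dN_{\rm sph})$ \cite{Balas}. It interpolates~$F$, because each $\one_K$ is
an extreme point of the cube.
\end{proof}

Apart from $F(V)$ and the coefficients of~$P$, all the coefficients
in~\eqref{eq:system} are integers of absolute value at most $d+1$.

\subsection{A closed formula for the Euclidean norm}
\label{ss:closed}

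The Lov\'asz extension reads $F$ on the level sets of its argument, and it is
convex exactly when $F$ is submodular \cite{Lovasz}. The next function also reads
$F$ only on level sets, but it is convex for every nondecreasing~$F$.

\begin{proposition}
Let the source norm be Euclidean. For $x\in\Ball$, put
\[
 \varphi_{K,i}(x)=\frac{x_i^2}{1-\sum_{j\in K\setminus\{i\}}x_j^2},\qquad
 \cL(x)=\max_{K\subset V}\ F(K)
 \Bigl(1-2\sum_{i\in K}\bigl(1-\varphi_{K,i}(x)\bigr)\Bigr)_+,
\]
with $0/0=0$, and put $\cL=+\infty$ outside~$\Ball$.
Then $\cL$ is a convex factorization of $F\circ\supp$.
Only the sets $K=\{i : |x_i|\ge h\}$ with $h>0$ can give a nonzero term.
Hence $\cL(x)$ is computed with at most $d$ evaluations of~$F$ and $O(d^2)$ other
operations.
\end{proposition}

\begin{proof}
The function $(\alpha,\beta)\mapsto\alpha^2/\beta$ is convex, lsc and
nonincreasing in $\beta\ge0$. The denominator of $\varphi_{K,i}$ is concave,
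continuous, and at least $x_i^2$ on~$\Ball$. Thus $\varphi_{K,i}$ is convex and
lsc on~$\Ball$, with values in $[0,1]$. Since $F\ge0$, the function $\cL$ is
convex and lsc, and the term of~$K$ is at most $F(K)$.

If this term is nonzero, then $\varphi_{K,i}(x)>1/2$ for all $i\in K$. This gives
\[
 x_i^2>1-\sum_{j\in K}x_j^2\ge\sum_{j\notin K}x_j^2\qquad(i\in K).
\]
So $K$ is a level set of the stated form, and $K\subset\supp x$.
Consequently $0\le\cL\le F\circ\supp$ on~$\Ball$, and in particular $\cL(0)=0$.
If $x\in\Sph$ and $K=\supp x$, then $\varphi_{K,i}(x)=1$ for all $i\in K$, and
the term of~$K$ equals $F(K)$.
\end{proof}

\subsection{Upper and lower bounds on the size}
\label{ss:bounds}

For arbitrary~$F$, the optimal size is the square root of the number of supports.
In the next proof, the splitting of the coordinates follows Hrube\v s and
Talebanfard \cite{HT}, and the count of parameters follows Fiorini, Rothvo{\ss}
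and Tiwary \cite{FRT}.

\begin{proposition}
Suppose that the source norm and its dual are orthant-strictly monotonic.
Then $F\circ\supp$ has a formulation of size
$2^{\lfloor d/2\rfloor}+2^{\lceil d/2\rceil}+O(d^2)$.
If the source norm is also semialgebraic then, for almost every nondecreasing~$F$
with $F(\emptyset)=0$, every formulation has size at least $2^{d/2}-d-1$.
\end{proposition}

\begin{proof}
$\bullet$ Split $V$ into two parts $V_1,V_2$ of sizes $\lfloor d/2\rfloor$ and
$\lceil d/2\rceil$. For each $i\in V$, impose~\eqref{eq:indicator} on a pair
$(q^i,z_i)$. Introduce a probability vector $(\pi_J)_{J\subset V_2}$ with
$\sum_{J\ni i}\pi_J=z_i$ for $i\in V_2$, and impose
\[
 \sum_{J\subset V_2}\pi_JF(I\cup J)-F(V)\sum_{i\in I}(1-z_i)\le t\le F(V)
 \qquad(I\subset V_1).
\]
Let $x\in\Sph$ have support~$K$. Take $z=\one_K$, with $q^i=(1-z_i)x$, and let
$\pi$ be concentrated on $K\cap V_2$. The left-hand side is then at most $F(K)$
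if $I\subset K$, and at most $0$ otherwise. So $t=F(K)$ is feasible.
Conversely, every solution has $z_i=1$ on~$K$, by Lemma~\ref{le:indicator}.
Hence $\pi$ is carried by supersets of $K\cap V_2$, and the choice $I=K\cap V_1$
gives $t\ge F(K)$.

\smallskip
\noindent$\bullet$ Let $Q$ be a lift of size~$N$, and let $\xi\in\RR^N$ collect
the affine functions that appear in its constraints~\eqref{eq:cones}.
Since $Q$ contains no line, $\xi$ is injective on the solution set of the affine
equations. Thus $\cL_Q$ is determined by the list of cones, an affine subspace
of~$\RR^N$, and an affine map $\xi\mapsto(x,t)$. There are finitely many lists,
and the other data consist of $(N+1)(N+d+1)$ real numbers.
The values $F(K)=\cL_Q(\one_K/\norm{\one_K})$ are semialgebraic functions of
these numbers. The set functions so obtained therefore lie in a semialgebraic set
of dimension at most $(N+1)(N+d+1)$. The nondecreasing ones have nonempty interior
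in $\RR^{2^d-1}$. Outside a null set, we thus need $(N+1)(N+d+1)\ge2^d-1$, which
implies $(N+d+1)^2\ge2^d$.
\end{proof}

We finally show that the preceding results could not have been obtained by
rewriting the function~$\cL_0^f$ of~\cite{CDL}. The first item below is an
unconditional counterpart of the NP-hardness result of G\'omez and Xie
\cite{GX} for the Euclidean ball with indicator variables. Lower bounds for
subset-sum polytopes appear in~\cite{AT}.

\begin{proposition}
\label{pr:largest}
Let the source norm be Euclidean.
\begin{itemize}
\item[$(i)$] There are positive integers $w_1,\dots,w_d$ such that, for
$f(x)=\sum_{i\in\supp x}w_i$, every lift with value function $\cL_0^f$ has size
$2^{\Omega(\sqrt d)}$.
\item[$(ii)$] If $f$ is the rank on $\RR^{n\times n}$, with $n\ge3$, then no lift
has value function~$\cL_0^f$.
\end{itemize}
\end{proposition}

\begin{proof}
A Euclidean norm constraint can be written with $O(d)$ three-dimensional
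second-order cones, and such a cone is linearly isomorphic to the cone of
$2\times2$ positive semidefinite matrices. We use two results on projections of
affine sections of products of these cones. For the correlation polytope
$\co\{aa^\top : a\in\{0,1\}^n\}$, the number of cones must be $2^{\Omega(n)}$
\cite{FP}. For the cone of $3\times3$ positive semidefinite matrices, no finite
number suffices \cite{Fawzi}.

\smallskip
\noindent$\bullet$ $(i)$ Write $w(K)=\sum_{i\in K}w_i$. Let $b>0$ and
$y_i=2\sqrt{bw_i}$. If $x\in\Sph\cup\{0\}$ has support~$K$ and $t\ge f(x)$, then
\[
 \scal xy-t\le2\sqrt{b\,w(K)}-w(K)\le b.
\]
Equality holds throughout exactly when $t=w(K)=b$ and $x_i=\sqrt{w_i/b}$ for
$i\in K$. By~\eqref{eq:largest}, the equation $\scal xy-t=b$ cuts out of the graph
of~$\cL_0^f$ an affine copy of the polytope $\co\{\one_K : w(K)=b\}$.

We now choose the weights. Consider Boolean variables $\bar a_i$, for
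$1\le i\le n$, and $m_{ij}^{00},m_{ij}^{01},m_{ij}^{10},m_{ij}^{11}$, for $i<j$,
subject to
\[
 \bar a_i+m_{ij}^{10}+m_{ij}^{11}=1,\qquad
 \bar a_j+m_{ij}^{01}+m_{ij}^{11}=1,\qquad
 m_{ij}^{00}+m_{ij}^{01}+m_{ij}^{10}+m_{ij}^{11}=1.
\]
Each choice of $a=\one-\bar a$ extends to exactly one solution, and this solution
has $m_{ij}^{11}=a_ia_j$. Multiply the equations by distinct powers of~$5$ and
add them. No carry occurs, so we obtain one equivalent equation $w(K)=b$, with
positive weights, in $2n^2-n$ variables. Take the largest $n$ with
$2n^2-n\le d$, and give the weight $b+1$ to the remaining coordinates.
The polytope above then has the correlation polytope as an affine image, and the
bound follows.

\smallskip
\noindent$\bullet$ $(ii)$ A matrix $X\in\Sph$ of rank~$k$ satisfies
$\tr X\le\sqrt k\le k$. We have $\tr X=k$ exactly when $X=uu^\top$ for a unit
vector~$u$. By~\eqref{eq:largest}, the equations $\tr X=t=1$ cut out of the graph
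of~$\cL_0^f$ the set of positive semidefinite matrices of trace one.
Homogenizing a lift of this set and restricting to a $3\times3$ block would
contradict~\cite{Fawzi}.
\end{proof}

Both functions in Proposition~\ref{pr:largest} have second-order cone
formulations of polynomial size, by Corollary~\ref{co:examples}.

\section{Conclusion}
\label{sec:conclusion}

The exponential size of the variational formula in~\cite{CDL} comes from the
choice of the largest convex factorization. For a strictly convex source norm,
we have shown that a bounded, lsc, $0$-homogeneous function has a closed convex
factorization whose size is polynomial in the cost of evaluating the function.
For nondecreasing FSM, the construction is explicit and holds under the
assumptions of~\cite{CDL}, and the worst-case size is of order~$2^{d/2}$ for
semialgebraic source norms.

These results concern representations. They do not make sparse optimization
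tractable, since the constraint $x\in\Sph$ remains nonconvex. Our factorizations
may also be much smaller than~$\cL_0^f$ inside the ball, and some loss is
unavoidable by Proposition~\ref{pr:largest}. Finally, the general construction
involves doubly exponentially small quantities, so the formulas of
Sect.~\ref{sec:FSM} are the better candidates for numerical use. A natural next
question is how closely a lift of polynomial size can approach~$\cL_0^f$ inside
the ball while staying exact on the sphere.

\appendix

\section{Bit length of the coefficients}
\label{sec:bits}

We prove the last assertion of Theorem~\ref{th:main}. Let the source norm be
Euclidean, so that we may take $r=1$ in~\S\ref{ss:small}. Let $\tau\ge s$ bound
the bit length of the circuit, including its rational constants.

We use quantifier elimination with one block of quantifiers and one free variable
\cite[Theorem~14.16]{BPR}. If a formula has $n$ quantified variables and involves
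integer polynomials of degree at most~$\Delta$ and bit length at most~$T$, then it
is equivalent to a quantifier-free formula whose integer polynomials have bit
length $T\Delta^{O(n)}$.

The polynomials $p_i^\sigma$, $v^\sigma$ and $w^\sigma$ have rational
coefficients of bit length $2^{O(\tau)}$, with a common denominator of the same
bit length. The conclusions of Lemmas~\ref{le:rounding} and~\ref{le:scales} are
formulas in the free variable~$\eta$, with at most $d+1$ universally quantified
variables. Their polynomials have degree and bit length $2^{O(d\tau)}$.
Their truth values therefore depend only on the signs of finitely many nonzero
integer polynomials in~$\eta$, of bit length $2^{O(d^2\tau)}$.
By Cauchy's bound, these polynomials have no root in $(0,2^{-2^\ell}]$, where
$\ell$ is a sufficiently large absolute multiple of $d^2\tau$.
Both conclusions hold for all small $\eta>0$, so they hold on this whole
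interval.

We may thus take $\eta=2^{-2^\ell}$, which the test-free circuit obtains from
$1/2$ by $\ell$ squarings. All the gates of this circuit are bounded by an
absolute constant, so the number~$\mu$ in Proposition~\ref{pr:simulation} can be
taken to be an absolute integer constant. The remaining coefficients are fixed
rational numbers, the constants of the normal form, and their squares.
The lift is written down gate by gate, without enumerating~$\cP$, and this takes
polynomial time.

\end{document}
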